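# RELAXATION BEYOND THE CLASSICAL BOUND IN SELF-ADAPTIVE ALGORITHMS FOR SPLIT EQUALITY COMMON FIXED-POINT PROBLEMS OF DEMICONTRACTIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive parallel, cyclic and mixed algorithms for the multiple-set split equality common fixed-point problem are known to converge weakly when both families of demicontractive operators are relaxed strictly below the classical bound for the Mann iteration. We ask whether the coupling $Ax=By$ can take over part of this relaxation. We prove weak convergence under a single joint condition on the two sides. For each fixed stepsize factor, the constant in this condition is the best one that is independent of $A$ and $B$. For constant parameters, with the first side below its bound, the guarantee of convergence extends beyond the bound on the second side if and only if $B$ is bounded below. We also determine all pairs $(A,B)$ for which it holds at the bound. If $A$ and $B$ are bounded below and their ranges meet nontrivially, the cyclic algorithm with constant parameters can exceed both bounds exactly when a congruence condition modulo the greatest common divisor of the two cycle lengths holds. For $B=I$, $\operatorname{rank}A\ge2$ and stepsize factor at most $2/3$, among other cases, the threshold is found in closed form.

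**Keywords.** Split equality common fixed-point problem; Demicontractive operator; Over-relaxation; Self-adaptive stepsize; Weak convergence.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25.

## 1. INTRODUCTION

All spaces in this paper are nonzero real Hilbert spaces. We write $I$ for the identity and $F(T)$ for the set of fixed points of an operator $T$. The operators $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded, linear and not both zero.

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Censor and Segal [2] replaced the sets by fixed-point sets of directed operators, and Moudafi [3] allowed demicontractive operators. Later, Moudafi [4] gave the two variables symmetric roles. The multiple-set form of his split equality common fixed-point problem (MSECFP) is to

$$\text{find } x^*\in\bigcap_{i=1}^pF(U_i),\quad y^*\in\bigcap_{j=1}^rF(T_j)\quad\text{such that}\quad Ax^*=By^*, \tag{1.1}$$

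where $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$.

For two directed operators, Moudafi and Al-Shemas [5] used the step

$$s_k=x_k-\gamma_kA^*(Ax_k-By_k),\qquad t_k=y_k+\gamma_kB^*(Ax_k-By_k), \tag{1.2}$$

followed by $x_{k+1}=Us_k$ and $y_{k+1}=Tt_k$. Their stepsizes depend on $\|A\|$ and $\|B\|$. Self-adaptive rules remove this dependence; see [6, 7], and see [8] for a product-space treatment of the split equality problem. Su and Zhao [9] took

$$\gamma_k=\frac{\rho_k\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2} \tag{1.3}$$

and solved (1.1) for $\beta_i$-demicontractive $U_i$ and $\mu_j$-demicontractive $T_j$ by

$$x_{k+1}=s_k+\sum_{i=1}^p\alpha_k^i(U_is_k-s_k),\qquad y_{k+1}=t_k+\sum_{j=1}^r\sigma_k^j(T_jt_k-t_k). \tag{1.4}$$

Each side uses its operators either in parallel or cyclically, which gives four algorithms. Put

$$\lambda_k=\sum_{i=1}^p\frac{\alpha_k^i}{1-\beta_i},\qquad \nu_k=\sum_{j=1}^r\frac{\sigma_k^j}{1-\mu_j}. \tag{1.5}$$

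The hypotheses of all four convergence theorems in [9] imply $\limsup\lambda_k<1$ and $\limsup\nu_k<1$. Thus each side obeys the classical bound [10, 11] that it would need if it were iterated alone. In the experiment of [9, Example 5.2], however, two of the algorithms are run with $\nu_k=1$ at every second step, and they still converge. This suggests the following question.

*For which $A$ and $B$ does the coupling $Ax=By$ allow one side, or both, to reach or exceed the classical bound, and by how much?*

The closest results that we know concern convex combinations and products of over-relaxed operators. They are due to Bartz, Dao and Phan [12], Cegielski [13], and Cegielski, Reich and Zalas [14]. If $A=B=I$ and $\rho_k=1$, then (1.2) averages $x_k$ and $y_k$, and the rule for convex combinations [13, Theorem 3.3] gives the sufficient condition $\lambda+\nu<2$ for constant parameters. In general the iteration is a product. The relaxation constant obtained for a product is at least that of each factor [13, Lemma 3.5]. So, once a factor reaches the bound, that theory calls for an additional under-relaxation of the whole product. We leave the iteration (1.2)–(1.4) unchanged.

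In this paper, we answer the question as follows. Here $\rho_k\equiv\rho$, and convergence means weak convergence to a solution for all starting points and all operators satisfying the usual demiclosedness and consistency assumptions.

(a) All four algorithms converge if the quadratic forms

$$\Big(\frac1{\lambda_k}-1\Big)\|u\|^2+\Big(\frac1{\nu_k}-1\Big)\|v\|^2+c(\rho)\frac{\|Au-Bv\|^2}{\|AA^*+BB^*\|}$$

are uniformly coercive, where

$$c(\rho)=\begin{cases}\dfrac{\rho}{2-\rho}, & 0<\rho\le\frac23,\\[2mm] \dfrac{(2-\rho)(2\rho-1)}{2\rho^2}, & \frac23\le\rho<2.\end{cases} \tag{1.6}$$

For no $\rho$ can $c(\rho)$ be replaced by a larger constant independent of $A$ and $B$ (Theorems 3.5 and 5.3).

(b) Let $\lambda_k\equiv\lambda<1$ and $\nu_k\equiv\nu$. Convergence holds for some $\nu>1$ if and only if $B$ is bounded below. It holds for $\nu=1$ if and only if $B$ is bounded below or $B^{-1}(\operatorname{ran}A)=\{0\}$ (Theorem 4.3).

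(c) Let $A$ and $B$ be bounded below, with $\operatorname{ran}A\cap\operatorname{ran}B\ne\{0\}$. The cyclic algorithm with constant weights can exceed the bound on both sides and still converge if and only if $i\not\equiv j\pmod{\gcd(p,r)}$ whenever $\beta_i$ and $\mu_j$ are both maximal (Theorem 4.4).

(d) For constant $\lambda$ and $\nu$, a variational criterion determines the region of convergence up to its boundary whenever $\operatorname{ran}A\cap\operatorname{ran}B$ is infinite-dimensional (Theorem 5.2). For $B=I$, $\operatorname{rank}A\ge2$ and $\lambda<1<\nu$, we find the threshold explicitly under a condition that holds for every $\rho\le2/3$ (Theorem 5.4).

Section 2 collects notation and elementary facts. Section 3 proves convergence under the joint condition. Section 4 gives the two characterizations, and Section 5 deals with sharpness. Three examples are worked out in Section 6.

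## 2. PRELIMINARIES

We denote the solution set of (1.1) by $\Gamma$ and weak convergence by $\rightharpoonup$. The operator $B$ is *bounded below* if $\delta_B:=\inf_{\|v\|=1}\|Bv\|>0$.

**Definition 2.1.** Let $\beta\in(0,1)$. An operator $T$ with $F(T)\neq\emptyset$ is *$\beta$-demicontractive* if $\|Tx-x^*\|^2\le\|x-x^*\|^2+\beta\|x-Tx\|^2$ for all $x$ and all $x^*\in F(T)$. Equivalently,

$$2\langle x-x^*,x-Tx\rangle\ge(1-\beta)\|x-Tx\|^2. \tag{2.1}$$

We say that $T-I$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $Tx_k-x_k\to0$ imply $Tx=x$.

The next lemma is the calculation behind [13, Theorem 3.3].

**Lemma 2.2.** *Let $U_i$ be $\beta_i$-demicontractive with a common fixed point $x^*$, and let $\alpha^i\ge0$. Given $s$, put*

$$u=\sum_i\alpha^i(U_is-s),\qquad E=\sum_i\alpha^i(1-\beta_i)\|U_is-s\|^2,\qquad \lambda=\sum_i\frac{\alpha^i}{1-\beta_i}.$$

*Then $\|s+u-x^*\|^2\le\|s-x^*\|^2+\|u\|^2-E$ and $\|u\|^2\le\lambda E$.*

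*Proof.* The first inequality follows from (2.1) by expanding the square. The second follows from the Cauchy–Schwarz inequality. □

**Lemma 2.3.** (Opial [15]) *Let $C$ be a nonempty subset of a Hilbert space. If $\lim\|z_k-z\|$ exists for every $z\in C$ and all weak cluster points of $\{z_k\}$ lie in $C$, then $\{z_k\}$ converges weakly to a point of $C$.*

On $H=H_1\times H_2$, put

$$G(x,y)=Ax-By,\qquad N=\ker G,\qquad M=GG^*=AA^*+BB^*,\qquad L=\|M\|.$$

For $\rho\in(0,2)$ and $z\notin N$, define

$$\ell(z)=\frac{\|Gz\|^2}{\|G^*Gz\|},\qquad S_\rho z=z-\rho\frac{\|Gz\|^2}{\|G^*Gz\|^2}G^*Gz.$$

The denominators are nonzero because $\langle G^*Gz,z\rangle=\|Gz\|^2$. For $z\in N$, put $\ell(z)=0$ and $S_\rho z=z$. We write $S$ for $S_\rho$ when $\rho$ is fixed. Note that $Sz-z$ depends only on $Gz$, and that this dependence is smooth wherever $Gz\ne0$.

**Lemma 2.4.** *For $z\in H$, $n\in N$ and $\theta\in\mathbb R$, we have:*

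*(i) $S(\theta z+n)=\theta Sz+n$, $\ell(\theta z+n)=|\theta|\ell(z)$ and $\langle Sz,n\rangle=\langle z,n\rangle$;*

*(ii) $\|Sz-z\|=\rho\ell(z)$ and $\|Gz\|\le\sqrt L\,\ell(z)$;*

*(iii) $\|Sz-n\|^2=\|z-n\|^2-\rho(2-\rho)\ell(z)^2$.*

*Proof.* These follow from the definitions, $\|G^*\|=\sqrt L$ and $\langle G^*Gz,z-n\rangle=\|Gz\|^2$. □

For real $a,b$ and $c>0$, let

$$q_{a,b,c}(u,v)=a\|u\|^2+b\|v\|^2+\frac cL\|Au-Bv\|^2.$$

This form is *coercive* if it is at least $\varepsilon(\|u\|^2+\|v\|^2)$ for some $\varepsilon>0$.

**Lemma 2.5.** *If $a>0$, $\delta_B>0$ and $-b<\delta_B^2\,(\|A\|^2/a+L/c)^{-1}$, then $q_{a,b,c}$ is coercive. The same holds with the two sides interchanged.*

*Proof.* We have

$$\delta_B^2\|v\|^2\le(\|A\|\|u\|+\|Au-Bv\|)^2\le\Big(\frac{\|A\|^2}a+\frac Lc\Big)q_{a,0,c}(u,v).$$

Hence $q_{a,0,c}$ is coercive, and $q_{a,b,c}$ is at least a positive multiple of it. □

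## 3. A JOINT RELAXATION CONDITION FOR THE MSECFP

In this section, we prove weak convergence without assuming the classical bound on each side. The assumption on the operators is that of [9]:

**(H)** Each $U_i$ is $\beta_i$-demicontractive, each $T_j$ is $\mu_j$-demicontractive, all $U_i-I$ and $T_j-I$ are demiclosed at the origin, and $\Gamma\ne\emptyset$.

**Algorithm 3.1.** [9] Let $\{\rho_k\}$ lie in a compact subset of $(0,2)$, and let $z_0\in H$. Given $z_k=(x_k,y_k)$, put $(s_k,t_k)=S_{\rho_k}z_k$ and define $z_{k+1}$ by (1.4). The first side is either *parallel*, with all $\alpha_k^i$ nonzero, or *cyclic*, with $\alpha_k^i\neq0$ exactly for $i=i(k):=(k\bmod p)+1$. The same two choices are available on the second side, with $j(k):=(k\bmod r)+1$. All nonzero weights lie in a fixed compact subset of $(0,\infty)$.

With $\lambda_k,\nu_k$ as in (1.5), we use throughout the notation

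$$a_k=\frac1{\lambda_k}-1,\qquad b_k=\frac1{\nu_k}-1,\qquad e_k=(u_k,v_k)=z_{k+1}-S_{\rho_k}z_k.$$

**Definition 3.2.** A *scheme* is a choice of $p$, $r$, the constants $\beta_i,\mu_j$, the weights and $\{\rho_k\}$ in Algorithm 3.1. For given $A$ and $B$, a scheme

(i) is *convergent* if $\{z_k\}$ converges weakly to a point of $\Gamma$ for all operators satisfying (H) and all $z_0$;

(ii) *blows up* if $\|z_k\|\to\infty$ for some continuous operators satisfying (H) and some $z_0$;

(iii) is *stationary* if $\rho_k,\lambda_k,\nu_k$ do not depend on $k$. We then omit the index from these numbers and from $a_k,b_k$.

For instance, each of the four algorithms is stationary if $\rho_k$ and the weights in use are constant, $\beta_i\equiv\beta$ and $\mu_j\equiv\mu$.

We first show that the decrease in Lemma 2.4(iii) controls the residual both before and after the self-adaptive step, although the stepsize may be arbitrarily large. Define

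$$(\varphi(\rho),\psi(\rho))=\begin{cases}\Big(\rho,\ \dfrac{\rho}{1-\rho}\Big), & 0<\rho\le\frac23,\\[2mm] \Big(\dfrac{(2-\rho)(2\rho-1)}\rho,\ \dfrac{2-\rho}\rho\Big), & \frac23\le\rho<2.\end{cases}$$

These functions are positive and continuous, and they satisfy

$$\varphi(\rho)+(1-\rho)^2\psi(\rho)=\rho(2-\rho),\qquad \rho^2\psi(\rho)\le\rho(2-\rho). \tag{3.1}$$

Let $m\in[0,1]$ be the largest number such that $M\ge mLI$.

**Lemma 3.3.** *For every $z\in H$, there is $\theta\in(0,1]$ such that*

$$\|Gz\|^2=\theta L\ell(z)^2,\qquad \|GSz\|^2\le\big[(1-\rho)^2\theta+\rho^2(1-m)(1-\theta)\big]L\ell(z)^2. \tag{3.2}$$

*Consequently,*

$$\varphi(\rho)\|Gz\|^2+\psi(\rho)\|GSz\|^2\le\rho(2-\rho)L\ell(z)^2. \tag{3.3}$$

*Proof.* We may assume $h=Gz\ne0$. Put $\theta=\langle Mh,h\rangle/(L\|h\|^2)$. Then $\|h\|^2=\theta L\ell(z)^2$ and $GSz=h-\frac{\rho}{\theta L}Mh$. Since $(LI-M)(M-mLI)\ge0$, we have

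$$\|Mh\|^2\le L^2\big((1+m)\theta-m\big)\|h\|^2.$$

Therefore

$$\|GSz\|^2=(1-2\rho)\|h\|^2+\frac{\rho^2\|Mh\|^2}{\theta^2L^2}\le\Big[(1-2\rho)\theta+\rho^2\Big(1+m-\frac m\theta\Big)\Big]L\ell(z)^2.$$

Using $1/\theta\ge2-\theta$, we obtain (3.2). Both expressions in (3.2) are affine in $\theta$. So it suffices to check the resulting bound in (3.3) at $\theta=0$ and $\theta=1$, where it follows from (3.1). □

Let $E_k$ be the quantity $E$ of Lemma 2.2 at step $k$, and let $E_k'$ be its analogue on the second side. For $z^*\in\Gamma$, Lemmas 2.2 and 2.4 give

$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\rho_k(2-\rho_k)\ell(z_k)^2+\|e_k\|^2-E_k-E_k' \tag{3.4}$$

and hence

$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\rho_k(2-\rho_k)\ell(z_k)^2-a_k\|u_k\|^2-b_k\|v_k\|^2. \tag{3.5}$$

**Lemma 3.4.** *Assume (H), and let $\{z_k\}$ be generated by Algorithm 3.1.*

*(i) If $\ell(z_k)\to0$ and $E_k\to0$, then $Gz_k\to0$ and $x_{k+1}-x_k\to0$. Moreover, every weak cluster point $(\bar x,\bar y)$ of $\{z_k\}$ lies in $N$ and satisfies $\bar x\in\bigcap_iF(U_i)$.*

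*(ii) If $\sum_k\|e_k\|^2<\infty$, then $\{z_k\}$ converges weakly to a point of $\Gamma$, $Gz_k\to0$ and $z_{k+1}-z_k\to0$.*

*Proof.* (i) By Lemma 2.4(ii), $Gz_k\to0$ and $s_k-x_k\to0$. Also $\|u_k\|^2\le\lambda_kE_k\to0$, so $x_{k+1}-x_k\to0$. Let $z_{k_l}\rightharpoonup(\bar x,\bar y)$. Then $(\bar x,\bar y)\in N$. Given $i$, choose $k_l'\in[k_l,k_l+p)$ with $\alpha^i_{k_l'}\ne0$. Then $s_{k_l'}\rightharpoonup\bar x$, and $E_{k_l'}\to0$ gives $U_is_{k_l'}-s_{k_l'}\to0$. Hence $\bar x\in F(U_i)$.

(ii) By (3.4), $\lim\|z_k-z^*\|$ exists for every $z^*\in\Gamma$, and $\ell(z_k)$, $E_k$, $E_k'$ tend to zero. Apply (i) to both sides and use Lemma 2.3. □

**Theorem 3.5.** *Put $c_k=\big(1/\psi(\rho_k)+1/\varphi(\rho_{k+1})\big)^{-1}$, so that $c_k=c(\rho)$ when $\rho_k\equiv\rho$. Assume that there is $\varepsilon>0$ such that, for all large $k$,*

$$q_{a_k,b_k,c_k}(e)\ge\varepsilon\|e\|^2,\qquad e\in H. \tag{3.6}$$

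*Then the scheme is convergent. Moreover, under (H), $\|Ax_k-By_k\|\to0$ and $\|z_{k+1}-z_k\|\to0$.*

*Proof.* Take $z^*\in\Gamma$ and set

$$\Phi_k=\|z_k-z^*\|^2-\frac{\varphi(\rho_k)}L\|Gz_k\|^2.$$

By (3.1), $\varphi\le1$. Since $\|Gz_k\|^2\le L\|z_k-z^*\|^2$, we have $\Phi_k\ge0$. From (3.5) and (3.3),

$$\Phi_k-\Phi_{k+1}\ge a_k\|u_k\|^2+b_k\|v_k\|^2+\frac1L\Big[\psi(\rho_k)\|GS_{\rho_k}z_k\|^2+\varphi(\rho_{k+1})\|Gz_{k+1}\|^2\Big].$$

As $Ge_k=Gz_{k+1}-GS_{\rho_k}z_k$, the Cauchy–Schwarz inequality shows that the bracket is at least $c_k\|Ge_k\|^2$. Thus $\Phi_k-\Phi_{k+1}\ge\varepsilon\|e_k\|^2$ for all large $k$. Hence $\sum_k\|e_k\|^2<\infty$, and Lemma 3.4(ii) applies. □

**Corollary 3.6.** *Let $B$ be bounded below.*

*(i) Every scheme with $\limsup\lambda_k<1$ and $\limsup\nu_k\le1$ is convergent.*

*(ii) A stationary scheme with $\lambda<1$ is convergent if*

$$1-\frac1\nu<\delta_B^2\Big(\frac{\lambda}{1-\lambda}\|A\|^2+\frac L{c(\rho)}\Big)^{-1}.$$

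*Proof.* In (i), there are $a,c>0$ with $a_k\ge a$ and $c_k\ge c$ for large $k$. Choose $b<0$ as in Lemma 2.5. Then $b_k\ge b$ for large $k$, so (3.6) holds. In (ii), Lemma 2.5 gives (3.6) directly. □

**Remark 3.7.** If $\limsup\lambda_k<1$ and $\limsup\nu_k<1$, then (3.6) holds for all $A$ and $B$. So Theorem 3.5 contains Theorems 3.3, 3.5, 4.2 and 4.4 of [9]. Like those theorems, Corollary 3.6(i) needs no knowledge of operator norms. The function $c$ attains its maximum $9/16$ at $\rho=4/5$.

## 4. NECESSARY AND SUFFICIENT CONDITIONS FOR EXCEEDING THE BOUND

From now on, $\rho_k\equiv\rho$. In this section, we decide when the classical bound can be reached or exceeded. For the negative results, we first construct a sequence and then find operators that generate it.

For an arbitrary sequence $z_k=(x_k,y_k)$, we keep the notation $(s_k,t_k)=Sz_k$ and $e_k=(u_k,v_k)=z_{k+1}-Sz_k$, and we call $e_k$ the *increments*. The two *slacks* at step $k$ are

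$$\|s_k\|^2-\|x_{k+1}\|^2-a_k\|u_k\|^2\qquad\text{and}\qquad\|t_k\|^2-\|y_{k+1}\|^2-b_k\|v_k\|^2.$$

The second slack equals $-2\langle t_k,v_k\rangle-\|v_k\|^2/\nu_k$. If it is positive, then $t_k\ne0$ and $v_k\ne0$. The same applies to the first slack.

**Lemma 4.1.** *Fix a scheme and a sequence $\{z_k\}$. Assume that the second slack is always positive, that the points $t_k$ are distinct and have no accumulation point in norm, and that $\inf_k\|v_k\|/\|t_k\|>0$. Then there is a continuous $D:H_2\to H_2$ such that the operators $T_j=I-\frac2{1-\mu_j}D$ are $\mu_j$-demicontractive, $F(T_j)=\{0\}$, $T_j-I$ is demiclosed at the origin, and*

$$y_{k+1}=t_k+\sum_j\sigma_k^j(T_jt_k-t_k),\qquad k\ge0.$$

*The analogous statement holds on the first side.*

*Proof.* Put $d_k=-v_k/(2\nu_k)$. The hypotheses give $\varepsilon\in(0,1)$ with $\langle t_k,d_k\rangle>\|d_k\|^2>\varepsilon\|t_k\|^2$ for all $k$. For $t\in H_2$, the set

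$$C(t)=\big\{d:\langle t,d\rangle\ge\max\{\|d\|^2,\varepsilon\|t\|^2\}\big\}$$

is convex and contains $t$. Choose disjoint closed balls centered at the points $t_k$, with positive radii tending to zero, such that $d_k\in C(t)$ for all $t$ in the $k$th ball. This family of balls is locally finite. Let $\chi_k:H_2\to[0,1]$ be continuous, supported in the $k$th ball and equal to $1$ at $t_k$. Define

$$D(t)=t+\sum_k\chi_k(t)(d_k-t).$$

Then $D$ is continuous, $D(t_k)=d_k$ and $D(t)\in C(t)$ for all $t$. In particular, $D(0)=0$ and $\|D(t)\|\ge\varepsilon\|t\|$. This gives $F(T_j)=\{0\}$ and demiclosedness. The inequality $\langle t,D(t)\rangle\ge\|D(t)\|^2$ is (2.1) for $T_j$. Finally, $\sum_j\sigma_k^j(T_jt_k-t_k)=-2\nu_kd_k=v_k$. □

**Lemma 4.2.** *Let $(\lambda_k,\nu_k)$ be $K$-periodic. Assume that there are $z_0,\dots,z_K$ with $z_K=\theta z_0$, $|\theta|>1$, such that both slacks are positive for $0\le k<K$. Then the scheme blows up, with $\Gamma=\{0\}$.*

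*Proof.* Extend the sequence by $z_{k+K}=\theta z_k$. By homogeneity, all slacks are positive. They remain positive if $z_k$ is replaced by $\omega^kz_k$ with $\omega>1$ close to $1$, since only $K$ steps need to be checked. For all but countably many $\omega$, the numbers $\omega^k\|s_k\|$ are distinct, and so are the numbers $\omega^k\|t_k\|$. Make such a replacement. Then $\|s_k\|$ and $\|t_k\|$ tend to infinity, while $\|u_k\|/\|s_k\|$ and $\|v_k\|/\|t_k\|$ are positive and periodic. Apply Lemma 4.1 on both sides. □

**Theorem 4.3.** *Fix $\rho\in(0,2)$ and $\lambda\in(0,1)$, and consider stationary schemes with these values.*

*(i) A scheme with $\nu=1$ is convergent if and only if $B$ is bounded below or $B^{-1}(\operatorname{ran}A)=\{0\}$.*

*(ii) If $B$ is bounded below, there is $\nu_0>1$ such that every scheme with $\nu<\nu_0$ is convergent. Otherwise, every scheme with $\nu>1$ blows up.*

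*Proof.* First, we prove the convergence assertions. Corollary 3.6 covers the case where $B$ is bounded below. Let $B^{-1}(\operatorname{ran}A)=\{0\}$ and $\nu=1$. Since $\|u_k\|^2\le\lambda E_k$ and $\|v_k\|^2\le E_k'$, inequality (3.4) shows that $\|z_k-z^*\|$ is nonincreasing for each $z^*\in\Gamma$, and that $\ell(z_k)\to0$ and $E_k\to0$. By Lemma 3.4(i), every weak cluster point $(\bar x,\bar y)$ lies in $N$ and has $\bar x\in\bigcap_iF(U_i)$. All points of $N$ have second component zero. Hence $\bar y=0$, and $0\in\bigcap_jF(T_j)$ because $\Gamma\ne\emptyset$. Lemma 2.3 gives weak convergence to a solution.

For the negative assertions, we take $U_i=I$. If $B$ is not injective, let $T_j=I-\frac2{1-\mu_j}I$, $x_0=0$ and $0\ne y_0\in\ker B$. Then $y_k=(1-2\nu)^ky_0$, which settles this case for all $\nu\ge1$.

Now let $B$ be injective but not bounded below. Its range is not closed, so $B$ is not bounded below on any closed subspace of finite codimension. We choose $n=(n_1,n_2)\in N$ and numbers $\zeta_k\ge1$ as follows.

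- If $\nu=1$ and $B^{-1}(\operatorname{ran}A)\ne\{0\}$, take $n$ with $\|n_2\|=1$, and $\zeta_k=1+2^{-k}$.
- If $\nu>1$, then $-1<b<0$. Take $n=0$ and $\zeta_k=\theta^k$, where $\theta>1$ and $\theta^2<(1-b)/(1+b)$.

In both cases,

$$\zeta_k^2-\zeta_{k+1}^2-b(\zeta_k^2+\zeta_{k+1}^2)>0. \tag{4.1}$$

Next, we construct points $z_k'=(x_k,y_k')\notin N$ and orthonormal vectors $f_k\in H_2$, and put $z_k=z_k'+(0,\zeta_kf_k)$. Start with any $z_0'\notin N$ such that $\|z_0'-n\|<1/8$. Given $z_k'$, write $Sz_k'=(s_k',t_k')$ and take $\delta_k\in(0,2^{-k-5})$, to be specified below. The map $z\mapsto Sz-z$ is a function of $Gz$ that is continuous at $Gz_k'$. So we can choose a unit vector $f_k$, orthogonal to $y_k',t_k',f_0,\dots,f_{k-1}$, with $\|Bf_k\|$ so small that

$$\|Sz_k-Sz_k'-(0,\zeta_kf_k)\|<\delta_k.$$

Put $x_{k+1}=s_k$. Since $B\ne0$, we can choose $y_{k+1}'$ within $\delta_k$ of $t_k-\zeta_kf_k$ such that $z_{k+1}'\notin N$.

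These choices give

$$\|t_k\|^2=\|t_k'\|^2+\zeta_k^2+O(\delta_k),\qquad \|y_{k+1}\|^2=\|t_k'\|^2+\zeta_{k+1}^2+O(\delta_k),$$

and $\|v_k\|^2=\zeta_k^2+\zeta_{k+1}^2+O(\delta_k)$. The implied constants depend only on $\|t_k'\|$, $\zeta_k$ and $\zeta_{k+1}$, which are known before $\delta_k$ is chosen. By (4.1), we can therefore fix $\delta_k$ so that the second slack at step $k$ is positive.

Finally, $\|z_{k+1}'-Sz_k'\|<2\delta_k$, so Lemma 2.4(iii) gives $\|z_k'-n\|<1/4$ for all $k$. Hence $\|t_k-n_2-\zeta_kf_k\|<1/2$. It follows that the points $t_k$ have mutual distances at least $\sqrt2-1$, and that $\|t_k\|\le3\zeta_k$. Also $\|v_k\|\ge\zeta_k-\delta_k\ge\zeta_k/2$. By Lemma 4.1, $\{z_k\}$ is generated by the algorithm for continuous operators satisfying (H), with $\Gamma=\ker A\times\{0\}$. If $\nu=1$, then $\liminf\langle y_k,n_2\rangle\ge3/4$, so $\{z_k\}$ has no weak cluster point in $\Gamma$. If $\nu>1$, then $\|y_k\|\ge\theta^k\to\infty$. □

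We now turn to exceeding the bound on both sides. Put $\beta=\max_i\beta_i$ and $\mu=\max_j\mu_j$.

**Theorem 4.4.** *Let $A$ and $B$ be bounded below, with $\operatorname{ran}A\cap\operatorname{ran}B\ne\{0\}$. Fix $\rho$, $\{\beta_i\}$ and $\{\mu_j\}$. Let both sides be cyclic, with constant weights $\alpha$ and $\sigma$. If*

$$i\not\equiv j\pmod{\gcd(p,r)}\quad\text{whenever }\beta_i=\beta\text{ and }\mu_j=\mu, \tag{4.2}$$

*then the scheme is convergent for all $(\alpha,\sigma)$ in a neighborhood of $(1-\beta,1-\mu)$. If (4.2) fails, in particular if $p$ and $r$ are coprime, then it blows up for all $\alpha>1-\beta$ and $\sigma>1-\mu$.*

*Proof.* By the Chinese remainder theorem, a pair $(i,j)$ occurs as $(i(k),j(k))$ if and only if $i\equiv j\pmod{\gcd(p,r)}$.

Assume (4.2), and let $(\alpha,\sigma)=(1-\beta,1-\mu)$. For every $k$, both $a_k$ and $b_k$ are nonnegative, and at least one is positive. By Lemma 2.5, $q_{a_k,b_k,c(\rho)}$ is coercive. Only finitely many forms occur, so (3.6) holds, and it persists under small changes of $\alpha$ and $\sigma$.

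Assume that (4.2) fails, and let $\alpha>1-\beta$ and $\sigma>1-\mu$. There is $k_0<K:=pr$ with $\lambda_{k_0}>1$ and $\nu_{k_0}>1$. Choose $z_0\in N$ with both components nonzero, and put $z_{k+1}=(1-\delta_k)z_k$. Then $Sz_k=z_k$, and both slacks are positive if $0<\delta_k<2\min\{\lambda_k,\nu_k\}$. Within these ranges, take $\delta_{k_0}>2$ and the other $\delta_k$ so small that $\prod_{k<K}|1-\delta_k|>1$. Lemma 4.2 applies. □

**Remark 4.5.** Keep the assumptions on $A$ and $B$, and let the weights in use be constant. If at least one side is parallel and both sides exceed the bound at some time, then they exceed it at the same time. The last argument shows that the scheme blows up. So, among the four algorithms with constant weights, only the cyclic one can exceed both bounds and remain convergent.

## 5. SHARPNESS OF THE JOINT CONDITION

In this section, all schemes are stationary. A *loop* is a finite sequence $z_0,\dots,z_K$ in $H$ with $z_0=0$ and $z_K\in N$. Its *cost* is

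$$J=\sum_{k=0}^{K-1}\Big[\rho(2-\rho)\ell(z_k)^2+a\|u_k\|^2+b\|v_k\|^2\Big].$$

Testing stability on loops is an idea from the theory of dissipative systems [16]. An orbit of the algorithm must satisfy two inequalities at every step, whereas $J$ records only their sum over both sides and all steps. The next lemma shows that nothing is lost by summing, provided $N$ has a spare direction. It plays the role that the lossless S-procedure of Megretski and Treil [17] plays for linear systems.

**Lemma 5.1.** *Suppose that a loop has negative cost, and that there is $n=(n_1,n_2)\in N$ with $An_1\ne0$, $n_1\perp u_k$ and $n_2\perp v_k$ for all $k$. Then the scheme blows up. Such an $n$ exists if*

$$\dim(\operatorname{ran}A\cap\operatorname{ran}B)>\dim\operatorname{span}\{u_k\}+\dim\operatorname{span}\{v_k\}. \tag{5.1}$$

*Proof.* Under (5.1), the map $n\mapsto An_1$ is injective on some subspace of $N$ whose dimension exceeds the number of independent orthogonality conditions. This proves the last assertion.

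Denote the loop by $\bar z_0,\dots,\bar z_K$. Continuing it by $\bar z_{K+k}=\bar z_K-\bar z_k$, $0\le k\le K$, repeats the increments with opposite signs and doubles the cost. So we may assume $\bar z_K=0$. Put $\bar z_k=0$ for $k>K$, and let $\Delta_k^1,\Delta_k^2$ be the slacks of this sequence. They vanish for $k\ge K$, and Lemma 2.4(iii) gives

$$\sum_k(\Delta_k^1+\Delta_k^2)=-J>0.$$

Choose $\varepsilon_k>0$ with $2\sum_{k\ge0}\varepsilon_k<-J$.

First, we redistribute the slacks. For $\delta>0$, consider

$$z_k=\delta^{-1}n+\bar z_k+\delta w_k,\qquad w_k=(\xi_kn_1,\eta_kn_2),\qquad w_0=0,$$

where $\xi_k,\eta_k$ will not depend on $\delta$. As $\delta\to0$,

$$Sz_k=\delta^{-1}n+S\bar z_k+\delta w_k'+o(\delta).$$

Here $w_k'=(w_{k,1}',w_{k,2}')$ is the derivative of $S$ at $\bar z_k$ in the direction $w_k$ if $\bar z_k\notin N$, and $w_k'=Sw_k$ if $\bar z_k\in N$. In both cases, $\langle w_k',n\rangle=\langle w_k,n\rangle$ by Lemma 2.4(i).

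In the slacks of $\{z_k\}$, the terms of order $\delta^{-2}$ cancel. Those of order $\delta^{-1}$ vanish by the orthogonality assumption. Hence the two slacks at step $k$ tend to

$$\Delta_k^1+2\langle w_{k,1}',n_1\rangle-2\xi_{k+1}\|n_1\|^2,\qquad \Delta_k^2+2\langle w_{k,2}',n_2\rangle-2\eta_{k+1}\|n_2\|^2. \tag{5.2}$$

Define $\xi_{k+1},\eta_{k+1}$ recursively so that both numbers in (5.2) equal $\varepsilon_k$. Adding them gives

$$2\langle w_{k+1}-w_k,n\rangle=\Delta_k^1+\Delta_k^2-2\varepsilon_k.$$

Therefore $\langle w_k,n\rangle=\xi_k\|n_1\|^2+\eta_k\|n_2\|^2$ has a positive limit.

Next, we show that $\xi_k-\eta_k\to0$. Put $g=An_1=Bn_2$ and $\gamma=\rho\|g\|^2/\|G^*g\|^2$. For $k\ge K$, we have $w_k'=w_k-\gamma(\xi_k-\eta_k)G^*g$. The recursion then gives

$$\xi_{k+1}-\eta_{k+1}=(1-\omega)(\xi_k-\eta_k)+O(\varepsilon_k),\qquad \omega=\gamma\|g\|^2\big(\|n_1\|^{-2}+\|n_2\|^{-2}\big).$$

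Since $\|g\|^2\le\|A^*g\|\|n_1\|$ and $\|g\|^2\le\|B^*g\|\|n_2\|$, we have $0<\omega\le\rho<2$. Thus $\xi_k-\eta_k\to0$, and $\xi_k,\eta_k$ have a common limit $2\xi>0$.

Finally, choose $K'>K$ with $\xi_{K'},\eta_{K'}>\xi$, and replace $w_{K'}$ by $\xi n$. This increases both numbers in (5.2) at step $K'-1$ and does not affect the earlier steps. For small $\delta$, all slacks of $z_0,\dots,z_{K'}$ are therefore positive, and $z_{K'}=(1+\delta^2\xi)z_0$. Apply Lemma 4.2. □

Let $\Lambda$ be the infimum of $J/\sum_k\|e_k\|^2$ over all nonzero loops. It depends only on $A,B,\rho,\lambda,\nu$, so it is the same for the four algorithms. Adding a number to both $a$ and $b$ adds that number to $\Lambda$. Hence the parameters with $\Lambda=0$ lie on the boundary between the two cases below.

**Theorem 5.2.** *If $\Lambda>0$, the scheme is convergent. If $\Lambda<0$ and $\operatorname{ran}A\cap\operatorname{ran}B$ is infinite-dimensional, it blows up.*

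*Proof.* The second assertion follows from Lemma 5.1. For the first, let $\{z_k\}$ be generated by the algorithm under (H), and let $z^*\in\Gamma$. Put $C=\max\{|a|,|b|\}$, and choose $\delta\in(0,1)$ with $C\delta^2\le1-(1-\delta)^2$. Form a loop that starts with

$$0,\ z_0-z^*,\ \dots,\ z_K-z^*,$$

continues with $l$ applications of $(1-\delta)S$, and then jumps to $0$.

The first step costs at most $C\|z_0-z^*\|^2$. Each intermediate step costs at most the decrease of the squared norm, by (3.5) or by Lemma 2.4(iii) and the choice of $\delta$. The cost of the last step tends to zero as $l\to\infty$. Hence

$$\Lambda\sum_{k<K}\|e_k\|^2\le(C+1)\|z_0-z^*\|^2$$

for every $K$, and Lemma 3.4(ii) applies. □

Loops can be specified by their residuals. For $0\ne h\in\operatorname{ran}G$, put

$$Rh=h-\rho\frac{\|h\|^2}{\langle Mh,h\rangle}Mh,$$

and put $R0=0$, so that $GS=RG$. Suppose that $h_0,\dots,h_K\in\operatorname{ran}G$ satisfy $h_0=h_K=0$, and that $Ge_k=h_{k+1}-Rh_k$. Then $z_0=0$, $z_{k+1}=Sz_k+e_k$ defines a loop with $Gz_k=h_k$. When $h_k\ne0$, we have $\ell(z_k)^2=\|h_k\|^4/\langle Mh_k,h_k\rangle$.

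**Theorem 5.3.** *Let $\rho\in(0,2)$.*

*(i) For every $c'>c(\rho)$ and $\lambda\in(0,1)$, there are $3\times3$ matrices $A,B$ and a number $\nu>1$, which may be taken arbitrarily close to $1$, such that $q_{a,b,c'}$ is coercive and every stationary scheme with parameters $\rho,\lambda,\nu$ blows up.*

*(ii) Let $B$ be surjective, $\operatorname{rank}A\ge4$ and $\nu\ge1$. If $q_{a,b,4\rho(2-\rho)}$ takes a negative value, then the scheme blows up.*

*Proof.* (i) Fix $c''\in(c(\rho),c')$, and let $f_1,f_2,f_3$ be the standard basis. For small $\varepsilon>0$, put

$$\kappa=\sqrt{1-\varepsilon^2},\qquad A=\operatorname{diag}(\kappa,0,\kappa),\qquad B=\varepsilon I,\qquad b=-\varepsilon^2\Big(\frac{\kappa^2}a+\frac1{c''}\Big)^{-1},$$

and $\nu=1/(1+b)$. Then $M=\operatorname{diag}(1,\varepsilon^2,1)$ and $L=1$. By Lemma 2.5, $q_{a,b,c'}$ is coercive.

The vector $\hat e=(\hat u,\hat v)=c''(-\kappa f_1/a,\ \varepsilon f_1/b)$ satisfies

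$$G\hat e=f_1,\qquad a\|\hat u\|^2+b\|\hat v\|^2=-c''.$$

Also $G(0,-f_2/\varepsilon)=f_2$. So any residuals $h_0,\dots,h_K\in\operatorname{span}\{f_1,f_2\}$ with $h_0=h_K=0$ belong to a loop whose increments are combinations of these two vectors. Since $b<0$, its cost satisfies

$$J\le\sum_{k<K}\Big[\rho(2-\rho)\ell(z_k)^2-c''\langle h_{k+1}-Rh_k,f_1\rangle^2\Big]. \tag{5.3}$$

The vector $n=(\varepsilon f_3,\kappa f_3)$ meets the requirements of Lemma 5.1. It remains to make (5.3) negative.

If $\rho\le2/3$, take $h_k=(-1)^kf_1$ for $0<k<K$. Each term of (5.3) other than the first and last equals $(2-\rho)^2(c(\rho)-c'')<0$. So $J<0$ for large $K$.

If $\rho>2/3$, we let the algorithm take one very long step. Put

$$h_1=\varepsilon f_1+\sqrt\varepsilon f_2,\qquad h_k=X_kf_1\quad(2\le k<K),\qquad X_k=\frac\rho{2\rho-1}\Big(\frac{\rho-1}{2\rho-1}\Big)^{k-2},$$

with the convention $0^0=1$. At $h_1$ the stepsize is $\rho/\varepsilon$, and

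$$\ell(z_1)^2=1+\varepsilon,\qquad \langle h_2-Rh_1,f_1\rangle=X_2+\rho-\varepsilon=2\rho X_2-\varepsilon.$$

For $2\le k<K-1$, we have $\ell(z_k)^2=X_k^2$ and $h_{k+1}-Rh_k=2\rho X_{k+1}f_1$. Since $\rho>2/3$, the series $Z=\sum_{k\ge2}X_k^2$ converges, and $Z=\rho/(3\rho-2)$. As $K\to\infty$ and $\varepsilon\to0$, the right side of (5.3) tends to

$$\rho(2-\rho)(1+Z)-4c''\rho^2Z=4\rho^2Z\,\big(c(\rho)-c''\big)<0.$$

(ii) After a small perturbation and scaling, the form is negative at some $e=(u,v)$ with $\|Ge\|=1$. Choose a unit vector $w\in H$ with $\|Gw\|^2$ so close to $L$ that

$$a\|u\|^2+b\|v\|^2+\frac{4\rho(2-\rho)}{\|Gw\|^2}<0. \tag{5.4}$$

Put $f=Gw/\|Gw\|$, and choose $v'$ with $Bv'=-f$. Changing the signs of $w$, $f$ and $v'$ if necessary, we have $\|v+v'\|\ge\|v\|$. Let $z_1=(u,v+v')$ and $h=Gz_1=Ge+f$. Then

$$\|h\|^2=2\langle h,f\rangle\le\frac{2\|G^*h\|}{\|Gw\|},$$

so $\ell(z_1)\le2/\|Gw\|$. Choose $v''$ with $Bv''=GSz_1$. Then $0,\ z_1,\ Sz_1+(0,v'')$ is a loop. Since $b\le0$, its cost is at most the left side of (5.4). The right side of (5.1) is at most $3$, so Lemma 5.1 applies. □

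From (1.6), $c(\rho)\ge\frac3{16}\rho(2-\rho)$. So for each individual pair $(A,B)$ in part (ii), the sufficient and the necessary conditions differ only by a bounded factor in the coefficient $c$. When $B=I$, we can often close this gap.

**Theorem 5.4.** *Let $H_2=H_3$, $B=I$, $\operatorname{rank}A\ge2$ and $\lambda<1<\nu$. Put $\tau=|1-\rho|$, and assume that*

$$\rho^2(1-m)\le\tau(1+\tau). \tag{5.5}$$

*Then the scheme is convergent if*

$$\frac\nu{\nu-1}>\frac\lambda{1-\lambda}\|A\|^2+\frac{1+\tau}{1-\tau}\big(1+\|A\|^2\big), \tag{5.6}$$

*and it blows up if the reverse strict inequality holds. Condition (5.5) is satisfied if $\rho\le2/3$, if $\rho\ge1+\|A\|^2$, or if $AA^*$ is a multiple of $I$.*

*Proof.* Put $\kappa=\|A\|$ and $c_*=(1-\tau)/(1+\tau)$. Then $L=1+\kappa^2$ and $\rho(2-\rho)=c_*(1+\tau)^2$. The three cases of the last assertion follow from $m\ge0$, $m\ge1/L$ and $m=1$, respectively.

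First, consider any loop, with residuals $h_k$. If $\tau>0$, then (3.2) and (5.5) give

$$\tau\|h_k\|^2+\|Rh_k\|^2\le\tau(1+\tau)L\ell(z_k)^2.$$

Moreover, $\|Ge_k\|^2\le(1+\tau)\|h_{k+1}\|^2+(1+1/\tau)\|Rh_k\|^2$. Summing and using $h_0=h_K=0$, we get

$$\sum_k\|Ge_k\|^2\le(1+\tau)^2L\sum_k\ell(z_k)^2.$$

If $\tau=0$, then $m=1$ and $R=0$, so the same inequality holds. Hence $J\ge\sum_kq_{a,b,c_*}(e_k)$. Under (5.6), this form is coercive by Lemma 2.5. So $\Lambda>0$, and Theorem 5.2 gives convergence.

Next, assume the reverse strict inequality. The minimum over $\xi$ of the scalar form $a\xi^2+b\eta^2+(c_*/L)(\kappa\xi-\eta)^2$ is

$$\eta^2\Big[b+\big(\kappa^2/a+L/c_*\big)^{-1}\Big],$$

which is negative for $\eta\ne0$. So there are $\xi,\eta$ with $\kappa\xi-\eta=1$ and $a\xi^2+b\eta^2<-c_*/L$.

Suppose that $AA^*f=\kappa^2f$ for a unit vector $f$. For $0<k<K$, take $h_k=(-1)^kf$ if $\rho\le1$, and $h_k=f$ if $\rho>1$. As increments, use multiples of $(\xi\kappa^{-1}A^*f,\eta f)$, whose image under $G$ is $f$. Each step other than the first and last has $\|h_{k+1}-Rh_k\|=1+\tau$ and costs

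$$(1+\tau)^2\big(c_*/L+a\xi^2+b\eta^2\big)<0.$$

So $J<0$ for large $K$. Since $\operatorname{rank}A\ge2$, there is $n_1$ with $0\ne An_1\perp f$. Lemma 5.1 applies with $n=(n_1,An_1)$.

If there is no such eigenvector, then $A$ has infinite rank. Fix $K$ as above, and take a unit vector $f$ with $\|AA^*f-\kappa^2f\|$ small. Define $h_k$ and $u_k$ by the same formulas, with the same scalar coefficients, and put $v_k=Au_k-(h_{k+1}-Rh_k)$. As $\|AA^*f-\kappa^2f\|\to0$, the cost tends to the negative value found above. Condition (5.1) holds, so Lemma 5.1 applies again. □

**Remark 5.5.** We do not decide the boundary cases, namely $\Lambda=0$ and equality in (5.6), and we do not have a closed form for $\Lambda$ for general $A$ and $B$. The operators built in Lemma 4.1 are continuous and demicontractive, but they need not be strictly pseudocontractive. For that smaller class, the region of convergence may be larger.

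## 6. EXAMPLES

**Example 6.1.** In [9, Example 5.2], $B=\begin{pmatrix}3&-8\\-1&1\end{pmatrix}$ is invertible, $\beta_1=1/3$ and $\mu_1=1/2$. The operators $U_2$ and $T_2$ are nonexpansive, so we may take $\beta_2=\mu_2=1/5$. The weights used there give the following values.

| | parallel | cyclic |
|---|---|---|
| $\lambda_k$ | $11/12$ | alternately $1/2$ and $5/12$ |
| $\nu_k$ | $13/16$ | alternately $1$ and $5/8$ |

None of the four parameter choices satisfies the hypotheses of the corresponding theorem in [9]. All four are covered by Corollary 3.6(i).

**Example 6.2.** Let $B=I$, and let $A$ be an orthogonal matrix of order at least two. Take $\lambda=1/2$ and $r=1$, and apply $T_1$ with no relaxation, so that $y_{k+1}=T_1t_k$. Then $\nu/(\nu-1)=1/\mu$. By Theorem 5.4, the scheme is convergent if

$$\mu<\frac{1-|1-\rho|}{3+|1-\rho|},$$

and it blows up if $\mu$ exceeds this number. The threshold is $1/3$ for $\rho=1$. It is only $1/79$ for the value $\rho=1.95$ used in the experiments of [9].

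**Example 6.3.** Let $A=B=I$, $\rho=1$ and $p=r=2$, with $\beta_1=\mu_2=1/2$ and $\beta_2=\mu_1=1/10$. Run both sides cyclically with $\alpha=\sigma=0.54$. Both weights exceed the classical bound $1/2$. The pair $(\lambda_k,\nu_k)$ alternates between $(1.08,0.6)$ and $(0.6,1.08)$. Since

$$1-\frac1{1.08}=\frac2{27}<\frac2{11}=\Big(\frac{0.6}{0.4}+\frac{2}{c(1)}\Big)^{-1},$$

Lemma 2.5 and Theorem 3.5 show that the scheme is convergent.

Now replace the list $(T_1,T_2)$ by $(T_1,T_2,T_1)$. The problem and the weights are unchanged, but the cycle lengths are coprime. By Theorem 4.4, the new scheme blows up, and the operators supplied by Lemma 4.1 do satisfy $T_3=T_1$ because $\mu_3=\mu_1$. Thus listing one constraint twice can turn a convergent iteration into an unbounded one.
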